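# CONDITIONAL LOWER BOUNDS ON PRECOMPUTED MARGINALS IN COMPOSITIONAL MODELS

Claude

*Autonomous unpublished manuscript*

Perfect sequences speed up marginalization because they hold some marginals explicitly. We show that, in the worst case, no precomputation is substantially better than storing the answers. Consider perfect sequences of $n$ at most three-dimensional binary distributions with entries of fixed precision, and fix $t\ge2$. Unless the polynomial hierarchy collapses, $\Theta(n^{t+1})$ precomputed bits are necessary and sufficient for computing all $t$-dimensional marginals exactly in polynomial time. Under the non-uniform nondeterministic exponential time hypothesis, the lower bound persists for time $2^{cn}$, for some $c>0$.

*Keywords:* compositional models, perfect sequence, marginalization, precomputation, lower bound

*AMS Subject Classification:* 68Q17, 68T37, 60E99

## 1. INTRODUCTION

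Bína and Jiroušek [4] marginalize a compositional model in two ways. Their Theorem 1 eliminates variables one at a time, which may take exponential time. Their Theorem 2 deletes a whole part of the model at once, using a marginal that a perfect sequence already contains. The second way trades storage for time, and invites improvement: one could store more marginals, or better chosen ones, or data of a different kind. In this paper we determine how much can be gained in the worst case.

Take a sequence of $n$ binary distributions of dimension at most three, with entries of fixed precision. For a fixed $t$ it has $O(n^t)$ marginals of dimension $t$, and each can be written with $O(n)$ bits. We prove that, unless the polynomial hierarchy collapses, $\Omega(n^{t+1})$ bits must be stored if all of them are to be computed exactly in polynomial time. For $t\geq2$ this holds even for positive perfect sequences, and on our examples each additional stored marginal of bounded dimension pays for only a constant number of the required ones. For $t=1$ the bound shows that conversion to a perfect sequence is optimal up to a constant factor. Under a stronger hypothesis, stated in Section 2, the same bounds hold for time $2^{cn}$. All lower bounds are asserted for infinitely many sizes.

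Marginalization of compositional expressions was developed further by Malvestuto [15]. For graphical models, the choice of tables to precompute was studied in [2, 12]. Hardness of inference without precomputation goes back to Cooper [8]. The closest lower bounds known to us come from knowledge compilation [5, 7] and kernelization [18]. They exclude polynomial size when the queries grow, or when the preprocessing must itself be efficient, and they do not determine the storage needed for polynomially many queries. Polynomial space bounds for data structures are often derived from conjectures about space itself [10]. Counting alone gives nothing here, because the whole model takes only $O(n\log n)$ bits.

Our tools come from derandomization. We place the Nisan–Wigderson generator [17] inside the model and use its analysis with an oracle, as in [13], and as a counting device, as in [20]. For exponential time we show that a saving in storage would confine the messages of the sum-check protocol [14, 21] to a small recognizable set. Verifying polynomials by their membership in such a set is an idea of Miltersen and Vinodchandran [16].

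## 2. MODELS AND PRECOMPUTATION SCHEMES

We use the notation of [4]. For positive distributions $\kappa(x_K)$ and $\lambda(x_L)$ we put $\kappa\triangleright\lambda=\kappa\lambda/\lambda^{\downarrow K\cap L}$. A generating sequence $\kappa_1(x_{K_1}),\dots,\kappa_n(x_{K_n})$ represents $\pi=\kappa_1\triangleright\dots\triangleright\kappa_n$, evaluated from the left. It is *perfect* if $\kappa_j=\pi^{\downarrow K_j}$ for all $j$. Its *width* is the treewidth of the graph in which every $K_j$ is made complete.

**Definition 1.** A generating sequence is *simple* if its variables are binary, every $K_j$ has at most three elements, and every entry of every $\kappa_j$ is a positive multiple of $1/128$. A *task* is a simple sequence together with a list $(M_i)$ of $t$-element sets of its variables.

Throughout, $t\ge1$ is fixed, constants may depend on $t$, and logarithms are binary. Circuits are Boolean with fan-in at most two. Their size counts both inputs and gates.

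**Definition 2.** A *$(b,s,T)$-scheme with precision $p$* for a class of tasks is a circuit $D$ of size at most $T$ with the following property. For every task in the class there is a string $a\in\{0,1\}^b$ such that, for at least $s$ indices $i$, the output $D(\text{task},a,i)$ gives all entries of $\pi^{\downarrow M_i}$ with error less than $2^{-p}$.

**Remark.** The stored string $a$ may depend on the task in any way, and its computation is free. The $s$ indices may depend on the task too. An algorithm running in time $\tau$ yields a circuit of size $\tau^{O(1)}$, so our lower bounds cover algorithms.

If all problems in #P had polynomial-size circuits, nothing would have to be stored. Some hypothesis is therefore unavoidable, and we use two.

**(H1)** The polynomial hierarchy does not collapse.

**(H2)** For some $\varepsilon>0$, unsatisfiability of 3-CNF formulas with $\ell$ variables cannot be recognized by nondeterministic circuits of size $O(2^{\varepsilon\ell})$.

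Hypothesis (H2) is the 3-CNF counterpart of the non-uniform nondeterministic strong exponential time hypothesis of [6].

## 3. BASIC CONSTRUCTIONS

Let $w\le r\le N$, where $r$ and $N$ are powers of two. Roughly, $N$ will be the length of the sequence, $r$ the number of digits of a marginal, and $w$ the width. Put
$$\nu=\log N,\qquad I=(\{0,1\}^\nu)^t,\qquad m=N^tr.$$

Let $C(i,\rho,y)$ be a circuit of size at most $w$ with one output. Here $i\in I$, the number $\rho\in\{0,\dots,r-1\}$ is written in binary, and $y$ consists of the remaining input bits. Define
$$A_C(i)=\sum_{\rho=0}^{r-1}2^\rho\,\bigl|\{y:C(i,\rho,y)=1\}\bigr|.$$

**Lemma 1.** There is an integer $\gamma=\gamma(t)$ with the following property. From $C$ one can construct, in time $N^{O(1)}$, a task with distinct sets $M_i$, $i\in I$, and an integer $e\le\gamma r-t-1$ such that
$$\pi^{\downarrow M_i}(x_1,\dots,x_t)=2^{-t}\bigl(1+2^{-e}A_C(i)\,x_1\cdots x_t\bigr),\qquad x_1,\dots,x_t\in\{-1,1\}.\tag{1}$$
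The sequence has at most $\gamma N$ members and width at most $\gamma w$. If $t\ge2$, it is perfect.

*Proof.* We first write $A_C(i)$ as a sum of products. Introduce a zero-one variable for each input and gate of $C$. The requirement that all gates work correctly and the output is 1 is a conjunction of $O(w)$ clauses, each with at most three literals.

For each clause introduce a further zero-one variable $u$, the factor $(-1)^u$, and a factor $1-uL$ for each literal $L$ of the clause. Summing the product of these factors over $u$ gives $1-\prod_L(1-L)$, the truth value of the clause. For the digit $\rho_h$ of weight $2^h$ in $\rho$, add $2^h$ copies of the factor $(1+\rho_h)/2$. These last factors multiply to $2^{\rho+1-r}$.

We now have $R=O(w)$ zero-one variables, called *bits*, and $E=O(r)$ factors $\varphi_1,\dots,\varphi_E$, each depending on at most two bits. Summing over the assignments in which the first input of $C$ equals $i$, we obtain
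$$\sum\varphi_1\cdots\varphi_E=2^{1-r}A_C(i).\tag{2}$$

Next we define a Bayesian network. The bits are independent and uniform. All other variables take values $\pm1$, so each is specified by its mean given its parents. Put $H=E+\max(t-2,0)$.

- For $h\le E$, the parents of $Z_h$ are the bits in $\varphi_h$, and its conditional mean is $\varphi_h/2$. For $E<h\le H$, the variable $Z_h$ is uniform and has no parents.
- The variable $S_0$ has no parents. It is uniform if $t\ge2$ and has mean $1/2$ if $t=1$. For $1\le h\le H$, the variable $S_h$ has parents $S_{h-1},Z_h$ and conditional mean $S_{h-1}Z_h/2$.
- For $\tau=1,\dots,t$ there is a binary tree of variables $Y_{\tau,v}$, indexed by the binary words $v$ of length at most $\nu$. The roots are existing variables: $Y_{1,\emptyset}=S_H$, $Y_{2,\emptyset}=S_0$, and $Y_{\tau,\emptyset}=Z_{E+\tau-2}$ for $\tau\ge3$.
- Let $\xi$ be bit number $|v|+1$ of the $\tau$th component of the first input of $C$. The variables $Y_{\tau,v0}$ and $Y_{\tau,v1}$ have parents $Y_{\tau,v}$ and $\xi$. Their conditional means are $Y_{\tau,v}(1-\xi)/2$ and $Y_{\tau,v}\,\xi/2$, respectively.

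Let $M_i=\{Y_{1,i_1},\dots,Y_{t,i_t}\}$. Given the bits and all $Z_h$ and $S_h$, the members of $M_i$ are independent. The mean of $Y_{\tau,i_\tau}$ is then $2^{-\nu}Y_{\tau,\emptyset}$ if the $\tau$th component of the input equals $i_\tau$, and zero otherwise. Given the bits, $S_0$ and all $Z_h$, the mean of $S_H$ is $2^{-H}S_0Z_1\cdots Z_H$.

Suppose $t\ge2$, and take the mean of the product of a nonempty proper subset of $M_i$. After the two substitutions above, one of the independent uniform signs $S_0,Z_{E+1},\dots,Z_H$ occurs exactly once. The mean is therefore zero. In the product of all members of $M_i$ these signs cancel, and by (2) the mean is $2^{-e}A_C(i)$ with
$$e=t\nu+H+E+R+r-1.$$
For $t=1$ the mean of $S_0$ contributes another factor $1/2$, and we increase $e$ by one. These moments determine the marginal and give (1). Since $t\nu\le w\le r$, we have $e=O(r)$.

To obtain the generating sequence, first take $S_0$ uniform. In a topological order, list the marginal of each variable together with its parents. This is a perfect sequence representing the network.

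With $S_0$ uniform, each $S_h$ has mean zero given the bits and all the variables $Z_{h'}$, and each $Y_{\tau,v}$ has mean zero given the bits. Hence the parents of any variable are independent. They are also uniform, except that a parent $Z_h$ may have probabilities $11/16$ and $5/16$. Conditional probabilities are positive multiples of $1/4$, or of $1/8$ for a variable whose only parent is a bit. Thus the sequence is simple. For $t=1$, replace the table of $S_0$ by $(3/4,1/4)$. The other conditional distributions do not change.

There are $O(N)$ variables. Deleting the bits leaves a chain of triangles with trees attached, so the width is at most $R+2$. □

Let $\mathcal T(w,r,N)$ be the class of these tasks, with $e$ included in the description of each. By (1), an approximation of $\pi^{\downarrow M_i}(1,\dots,1)$ with precision $\gamma r$ determines $A_C(i)$ by rounding. We identify a list of $N^t$ residues modulo $2^r$ with a string in $\{0,1\}^m$, whose bit $(i,\rho)$ is the digit of weight $2^\rho$ of the $i$th residue.

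**Lemma 2.** Suppose that $\mathcal T(w,r,N)$ has a $(b,s,T)$-scheme with precision $\gamma r$, where $1\le s\le N^t$ and
$$b<s\,(r-t\log N).\tag{3}$$
Then there are sets $B(C)\subseteq\{0,1\}^m$ such that:

1. the list $(A_C(i)\bmod 2^r)_{i\in I}$ belongs to $B(C)$;
2. $|B(C)|\le2^{m-1}$;
3. the relation $v\in B(C)$, with $C$ and $v$ as inputs, is recognized by a nondeterministic circuit of size $TN^{O(1)}$.

*Proof.* For each $a\in\{0,1\}^b$, run the scheme on the task built from $C$ and on every $i$. Convert the outputs to integers by the rounding just described, and reduce them modulo $2^r$. Let $B(C)$ consist of the lists that agree in at least $s$ places with the result for some $a$. Property 1 holds by Definition 2, and property 3 follows by guessing $a$. Finally,
$$|B(C)|\le2^b\binom{N^t}{s}2^{m-rs}\le2^{m+b-s(r-t\log N)}\le2^{m-1}.\qquad\square$$

We recall the design of Nisan and Wigderson [17]. Let $k\ge\log m$. Take a field of characteristic two with at least $k$ and fewer than $2k$ elements, and fix $k$ points in it. Regard the $\log m$ bits of $j=(i,\rho)$ as the coefficients of a polynomial $p_j$.

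A *seed* $\sigma$ is an array of at most $2k^2$ bits $\sigma(x,x')$, where $x$ is one of the fixed points and $x'$ is any field element. Let $\sigma[j]\in\{0,1\}^k$ consist of the bits $\sigma(x,p_j(x))$. For $j\neq j'$, the strings $\sigma[j]$ and $\sigma[j']$ share fewer than $\log m$ positions of the seed. A circuit of size $O(k^3)$ computes $\sigma[j]$ from $\sigma$ and $j$.

For $c:\{0,1\}^k\to\mathbb Z$, define $G_c(\sigma)\in\{0,1\}^m$ as the list
$$\Bigl(\sum_{\rho=0}^{r-1}2^\rho c(\sigma[i,\rho])\bmod2^r\Bigr)_{i\in I}.$$
The next lemma is the argument of [17], adapted to the carries in this sum.

**Lemma 3.** Suppose that for every seed $\sigma$ we have a set $B_\sigma\subseteq\{0,1\}^m$ with $|B_\sigma|\le2^{m-1}$ and $G_c(\sigma)\in B_\sigma$. Then some circuit of size $(mk)^{O(1)}$, with one oracle gate for the relation $v\in B_\sigma$, computes $c(z)\bmod2$ on at least a fraction $\frac12+\frac1{2m}$ of all $z\in\{0,1\}^k$.

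*Proof.* Number the pairs $(i,\rho)$ from 1 to $m$, first by $i$ and then by increasing $\rho$. Let $\sigma$ be uniform. Let $q_j$ be the probability that the first $j$ bits of $G_c(\sigma)$, followed by $m-j$ uniform bits, form a member of $B_\sigma$. Since $q_0\le1/2$ and $q_m=1$, some $j$ satisfies $q_j-q_{j-1}\ge1/(2m)$.

Append uniform bits $u_j,\dots,u_m$ to the first $j-1$ bits of $G_c(\sigma)$. Answer $u_j$ if the result lies in $B_\sigma$, and $1-u_j$ otherwise. The answer equals the $j$th bit of $G_c(\sigma)$ with probability $\frac12+q_j-q_{j-1}$. By averaging, we can fix $u_j,\dots,u_m$ and the seed bits outside $z=\sigma[j]$ without decreasing this probability.

Each residue $c(\sigma[j'])\bmod2^r$ with $j'<j$ now depends on fewer than $\log m$ bits of $z$, so it can be read from a table with at most $m$ entries. These residues determine the first $j-1$ bits of $G_c(\sigma)$. For $j=(i,\rho)$ they also determine the digit of weight $2^\rho$ in
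$$\sum_{\rho'<\rho}2^{\rho'}c(\sigma[i,\rho']).$$
Adding this digit modulo 2 to the $j$th bit of $G_c(\sigma)$ gives $c(z)\bmod2$. We therefore add it to our answer. □

The last lemma is a standard combination of random self-reduction [3] and Yao's XOR lemma. The class $\oplus\mathrm P$ consists of the languages decided by the parity of the number of polynomial-time verifiable witnesses.

**Lemma 4.** For each $L\in\oplus\mathrm P$ there are circuits $Q_\ell(z,y)$ of size $\ell^{O(1)}$, with $|z|\ge\ell$, having the following property. Let $f_\ell(z)$ be the parity of $|\{y:Q_\ell(z,y)=1\}|$. If polynomial-size circuits with SAT gates compute $f_\ell$ on a fraction $\frac12+1/\ell^{O(1)}$ of its inputs for all large $\ell$, then $L$ has polynomial-size circuits with SAT gates.

*Proof.* Let $F$ be the field with $2^\beta$ elements, where $\ell+2\le2^\beta<2(\ell+2)$. For $x\in F^\ell$ and $\alpha\in\{0,1\}^\beta$ put
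$$\hat L(x)=\sum_{u\in\{0,1\}^\ell}L(u)\prod_h(1+x_h+u_h),\qquad g(x,\alpha)=\langle\alpha,\hat L(x)\rangle,$$
where the inner product is taken over $\mathbb F_2$. The polynomial $\hat L$ extends $L$ and has degree at most $\ell$. Let $f_\ell$ be the sum modulo 2 of $g$ on $K=\ell^3$ separate inputs. It has the required form: a witness consists of the number of the copy, a string $u$, and a witness for $u$.

The XOR lemma [9] says the following. If a circuit computes this sum on a fraction $\frac12+\epsilon+(1-\delta)^K$ of the inputs, then a circuit larger by a factor polynomial in the input length, $1/\epsilon$ and $1/\delta$ computes $g$ on all but a fraction $\delta$ of its inputs. Its proof uses the given circuit as a black box, so oracle gates are allowed. Take $\delta=1/(6\beta(\ell+1))$, for which $(1-\delta)^K$ is exponentially small.

To compute $\hat L(x)$, choose $v\in F^\ell$ and $\alpha$ uniformly. For $\ell+1$ distinct nonzero $\tau\in F$, obtain each bit of $\hat L(x+\tau v)$ by adding the values of $g$ at $(x+\tau v,\alpha)$ and at the same pair with one bit of $\alpha$ flipped. Then interpolate at $\tau=0$. There are at most $2\beta(\ell+1)$ queries, each uniformly distributed, so the error probability is at most $1/3$. Take the majority of $O(\ell)$ repetitions, and fix random choices that work for every $x\in\{0,1\}^\ell$. □

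## 4. LOWER BOUNDS

In both theorems $r,N,s,b$ are functions of $w$. We assume that $r$ and $N$ are powers of two, $w\le r\le N$, $1\le s\le N^t$, and (3) holds.

**Theorem 1.** Assume (H1), and let $N\le w^{O(1)}$. For every polynomial $T$ there are infinitely many $w$ for which $\mathcal T(w,r,N)$ has no $(b,s,T(w))$-scheme with precision $\gamma r$.

*Proof.* Suppose such schemes exist for all large $w$. Let $L\in\oplus\mathrm P$, and take $Q_\ell$ from Lemma 4. Put $k=|z|$ and $c(z)=|\{y:Q_\ell(z,y)=1\}|$. Choose $w$ to be a polynomial in $\ell$ exceeding the size of $Q_\ell$ by a sufficiently large multiple of $k^3$. Then $\log m=O(\log\ell)\le k$ for large $\ell$. For every seed $\sigma$, the circuit
$$C_\sigma(i,\rho,y)=Q_\ell(\sigma[i,\rho],y)$$
has size at most $w$.

The list $(A_{C_\sigma}(i)\bmod2^r)_i$ is exactly $G_c(\sigma)$. By Lemma 2, the sets $B_\sigma=B(C_\sigma)$ satisfy the assumptions of Lemma 3, and the relation $v\in B_\sigma$ is decided by one SAT query of polynomial length. Since $m=\ell^{O(1)}$, Lemmas 3 and 4 give polynomial-size circuits with SAT gates for $L$.

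Toda's theorem [19] gives $\mathrm{PH}\subseteq\mathrm{BP}\cdot\oplus\mathrm P\subseteq\oplus\mathrm P/\mathrm{poly}$. Consequently $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$, and by Yap's theorem [22] the hierarchy collapses. □

In this proof $w$ is a large polynomial in $\ell$, which is too wasteful for a bound of the form $2^{\Omega(w)}$. We now keep $w$ linear in the size of the hard problem, and apply Lemma 3 only to much smaller auxiliary functions.

**Theorem 2.** Assume (H2). There is $\eta>0$ such that, whenever $(\log N)^4\le w$ for all large $w$, there are infinitely many $w$ for which $\mathcal T(w,r,N)$ has no $(b,s,2^{\eta w})$-scheme with precision $\gamma r$.

*Proof.* The sparsification lemma [11] states that, for every $\delta>0$, a 3-CNF formula with $\ell$ variables can be written in time $2^{\delta\ell}\ell^{O(1)}$ as a disjunction of at most $2^{\delta\ell}$ such formulas with $O_\delta(\ell)$ clauses. In each of them, replace the occurrences of a variable by separate copies tied by a cycle of implications. It follows that (H2) holds, with some $\varepsilon>0$, for formulas in which every variable occurs at most three times. By padding, it suffices to treat $\ell=k^3$.

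Put $\delta=\varepsilon/6$. Fix a field $F$ with $q=2^\beta$ elements such that $1-4/q\ge2^{-\delta}$. Induction on $h$ gives the following fact.

$(*)$ A nonzero polynomial in $h$ variables over $F$, of degree at most 4 in each, is nonzero on at least a fraction $2^{-\delta h}$ of $F^h$.

**Step 1: partial sums.** For a formula $\Phi$ and $\theta\in F^\ell$ put
$$P_{\Phi,\theta}(y)=\prod_{h=1}^{\ell}(1+y_h+\theta_hy_h)\prod_{\text{clauses}}\Bigl(1+\prod_{L\text{ in the clause}}(1+L(y))\Bigr),$$
where a literal $L(y)$ is $y_h$ or $1+y_h$. This polynomial has degree at most 4 in each $y_h$, and a circuit of size $O(\ell)$ evaluates it. Its sum over $y\in\{0,1\}^\ell$ is the sum of the monomials $\prod_{h:\,y_h=1}\theta_h$ over the satisfying assignments $y$. As a polynomial in $\theta$, this sum is zero exactly when $\Phi$ is unsatisfiable.

A *position of level* $h$, where $0\le h\le k^2$, is a triple $\omega=(\Phi,\theta,u)$ with $u\in F^{hk}$. There are $2^{O(\ell\log\ell)}$ positions. Put
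$$V(\omega)=\sum_{y\in\{0,1\}^{\ell-hk}}P_{\Phi,\theta}(u,y).$$
For $h<k^2$ and $x\in F^k$, write $\omega x=(\Phi,\theta,(u,x))$ and $g_\omega(x)=V(\omega x)$. Then $g_\omega$ belongs to the set $\mathcal G$ of polynomials in $k$ variables of degree at most 4 in each, and
$$V(\omega)=\sum_{x\in\{0,1\}^k}g_\omega(x).\tag{4}$$

**Step 2: encoding the polynomials.** We use the code of [1]. Let $F^*$ be the extension of $F$ with $q^{2k}$ elements, each written with $2\beta k$ bits. Read $x\in F^k$ as an integer $\bar x$ with $0\le\bar x<q^k$. For $g\in\mathcal G$ define a Boolean function of $k'=4\beta k$ bits by
$$f_g(\xi,\alpha)=\Bigl\langle\alpha,\sum_{x\in F^k}g(x)\,\xi^{\bar x}\Bigr\rangle,\qquad\xi,\alpha\in F^*.$$
For $g\ne g'$, the mean of $(-1)^{f_g+f_{g'}}$ is the probability that a nonzero polynomial of degree less than $q^k$ vanishes at a uniform $\xi$. It is therefore at most $q^{-k}$.

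For a position $\omega$ of level $h<k^2$, consider the circuit
$$Q_\omega\bigl((\xi,\alpha),(x,y)\bigr)=\bigl\langle\alpha,\;P_{\Phi,\theta}(u,x,y)\,\xi^{\bar x}\bigr\rangle,$$
where $x\in F^k$ and $y\in\{0,1\}^{\ell-(h+1)k}$. Repeated squaring computes $\xi^{\bar x}$ with $O(k^3)$ gates, so $Q_\omega$ has size $O(\ell)$. Let $c_\omega(z)$ be the number of pairs $(x,y)$ accepted together with $z=(\xi,\alpha)$. By linearity, $c_\omega\equiv f_{g_\omega}\pmod2$.

Put $w=c_0\ell$, where $c_0$ is a sufficiently large integer depending on $q$, and put $\eta=\delta/c_0$. Suppose that the schemes excluded by the theorem exist for all large $w$. We have
$$\log m\le(t+1)w^{1/4}=o(k).$$
Hence, for large $k$, the design of Section 3 is available with $k'$ in place of $k$. By the choice of $c_0$, all the circuits
$$C_{\omega,\sigma}\bigl(i,\rho,(x,y)\bigr)=Q_\omega\bigl(\sigma[i,\rho],(x,y)\bigr)$$
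have size at most $w$.

**Step 3: a small set of candidates.** Let $\mathcal S_\omega$ consist of those $g\in\mathcal G$ for which there is $c:\{0,1\}^{k'}\to\mathbb Z$ satisfying
$$c\equiv f_g\pmod 2\qquad\text{and}\qquad G_c(\sigma)\in B(C_{\omega,\sigma})\ \text{ for every seed }\sigma.$$
Taking $c=c_\omega$ shows that $g_\omega\in\mathcal S_\omega$.

Given $\omega$ and $g$, membership can be verified by guessing the table of $c\bmod2^r$ and applying Lemma 2 to each of the $2^{O(k^2)}$ seeds. This takes a nondeterministic circuit of size
$$2^{O(k^2)}\,2^{\eta w}=2^{\delta\ell+o(\ell)}.\tag{5}$$

We claim that, uniformly in $\omega$,
$$\log|\mathcal S_\omega|\le2^{o(k)}.\tag{6}$$
By Lemma 3, for every $g\in\mathcal S_\omega$ some oracle circuit of size $(mk')^{O(1)}=2^{o(k)}$ agrees with $f_g$ on a fraction at least $\frac12+\frac1{2m}$ of the inputs. The oracle depends only on $\omega$, so the logarithm of the number of these circuits is $2^{o(k)}$.

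Suppose that one circuit serves $J$ different polynomials. Its $\pm1$ version has correlation at least $J/m$ with the sum of their functions $(-1)^{f_g}$. The Cauchy–Schwarz inequality and Step 2 give
$$J^2/m^2\le J+J^2q^{-k}.$$
For large $k$ we have $q^{-k}\le1/(2m^2)$, and so $J\le2m^2$. This proves (6).

**Step 4: test sets.** Choose $\lfloor2^{2\delta k}\rfloor$ independent uniform points of $F^k$. By $(*)$, two given distinct members of $\mathcal G$ agree on all of them with probability at most $\exp(-2^{\delta k}/2)$. By (6), the logarithm of the number of pairs $(\omega,g)$ with $g\in\mathcal S_\omega$ is $2^{o(k)}$. A union bound therefore gives, for large $k$, a single set $X\subseteq F^k$ with $|X|\le2^{2\delta k}$ such that for every $\omega$
$$g\in\mathcal S_\omega\ \text{ and }\ g|_X=g_\omega|_X\quad\Longrightarrow\quad g=g_\omega.\tag{7}$$

The same argument, applied to the $2^{O(\ell\log\ell)}$ formulas, gives a set $\Theta\subseteq F^\ell$ with $|\Theta|\le2^{2\delta\ell}$ such that every satisfiable $\Phi$ has $V(\Phi,\theta,\emptyset)\ne0$ for some $\theta\in\Theta$. We build $X$ and $\Theta$ into the circuit below.

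**Step 5: certifying unsatisfiability.** Given $\Phi$, consider the positions $(\Phi,\theta,u)$ with $\theta\in\Theta$ and $u\in X^h$, $0\le h\le k^2$. Their number is at most
$$2^{2\delta\ell}(k^2+1)\bigl(2^{2\delta k}\bigr)^{k^2}=2^{4\delta\ell+o(\ell)}.$$

At each of them of level below $k^2$, guess a polynomial $\tilde g_\omega$, verify that it lies in $\mathcal S_\omega$, and put $\tilde V(\omega)=\sum_{x\in\{0,1\}^k}\tilde g_\omega(x)$. At level $k^2$, compute $\tilde V(\omega)=P_{\Phi,\theta}(u)$ directly. Accept if

- $\tilde g_\omega(x)=\tilde V(\omega x)$ for all these positions $\omega$ of level below $k^2$ and all $x\in X$, and
- $\tilde V(\Phi,\theta,\emptyset)=0$ for all $\theta\in\Theta$.

If $\Phi$ is unsatisfiable, the true polynomials pass every test. Conversely, suppose all tests pass. At level $k^2$ we have $\tilde V=V$. If this holds at level $h+1$, then at level $h$ each $\tilde g_\omega$ agrees with $g_\omega$ on $X$. By (7) the two are equal, and (4) gives $\tilde V=V$ at level $h$. Thus $V(\Phi,\theta,\emptyset)=0$ for all $\theta\in\Theta$, and $\Phi$ is unsatisfiable.

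By (5), the whole nondeterministic circuit has size $2^{5\delta\ell+o(\ell)}=O(2^{\varepsilon\ell})$. This contradicts the choice of $\varepsilon$. □

**Remark.** Both resources in Theorem 2 are tight. Since $A_C(i)<2^{r+w}$, storing $s$ pairs $(i,A_C(i))$ gives an exact scheme of size $N^{O(1)}$ with
$$b=s\,(r+w+t\log N).$$
If $w=o(r)$, this matches (3) up to a factor $1+o(1)$. At the other extreme, variable elimination computes every listed marginal in time $2^{O(w)}$ with nothing stored.

## 5. CONSEQUENCES FOR MARGINALIZATION PROCEDURES

We now translate the theorems to the class of all simple sequences. As before, a resource bound *does not suffice* if no family of circuits achieves it for all large sizes.

**Corollary 1.** Let $t\ge2$, and suppose that all $t$-dimensional marginals of perfect simple sequences with at most $n$ members are to be computed exactly. Then $O(n^{t+1})$ stored bits suffice for polynomial time. For some $c>0$:

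(a) under (H1), $cn^{t+1}$ bits and polynomial time do not suffice;

(b) under (H2), $cn^{t+1}$ bits and time $2^{cn}$ do not suffice.

For $t=1$ the same holds for simple sequences that need not be perfect.

*Proof.* Each conditional probability defined by a simple table is a fraction with denominator at most 128. All marginal probabilities are therefore multiples of $\Lambda^{-n}$, where $\Lambda=\operatorname{lcm}(1,\dots,128)$. There are at most $3n$ variables, so all the answers can be stored in $O(n^{t+1})$ bits.

For the lower bounds, let $r=N$ be the least power of two with $N\ge w$, and take $n=\gamma N$ and $s=N^t$. If $c$ is small, then $b=\lfloor cn^{t+1}\rfloor$ satisfies (3) and $2^{cn}N^{O(1)}\le2^{\eta w}$ for large $w$. Apply Theorems 1 and 2. □

Replacing every $\kappa_j$ by $\pi^{\downarrow K_j}$ turns a simple sequence into a perfect one that represents the same distribution. The result takes $O(n^2)$ bits and displays all one-dimensional marginals. Under (H1), the case $t=1$ shows that no representation with polynomial-time access to these marginals is smaller in the worst case by more than a constant factor.

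The next statement limits every extension of Theorem 2 of [4] that works by making further low-dimensional marginals explicit.

**Corollary 2.** Fix $t\ge2$ and $d$, and let $r=N$ be the least power of two with $N\ge w$. Suppose that each perfect sequence in $\mathcal T(w,N,N)$ may be supplemented by $h=h(w)\ge0$ arbitrarily chosen exact marginals of dimension at most $d$. There is a constant $c'=c'(t,d)$ such that, if $c'h+1\le N^t$, this does not suffice to compute $c'h+1$ of the listed marginals exactly. This holds for polynomial time under (H1), and for time $2^{\eta w}$ under (H2).

*Proof.* Each added marginal, including the names of its variables, takes at most $c''N$ bits for some integer $c''=c''(t,d)$. With $c'=2c''$, the values $b=c''hN$ and $s=c'h+1$ satisfy (3) for large $w$. □

In particular, making all the listed marginals cheap requires $\Omega(N^t)$ added ones, and adding the listed marginals themselves achieves this order.

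Finally, the lower bound is not confined to exact answers.

**Corollary 3.** Assume (H2) and let $t\ge2$. There is $c>0$ with the following property. Let $n=n(p)$ satisfy $p\le n\le2^{p^{1/5}}$. Then $cn^tp$ stored bits and time $2^{cp}$ do not suffice to compute, with precision $p$, all $t$-dimensional marginals of perfect simple sequences with at most $n$ members.

*Proof.* Given $w$, let $r$ be the least power of two with $r\ge w$, and put $p=\gamma r$. Let $N$ be the greatest power of two not exceeding $n(p)/\gamma$. Then $r\le N$, and $(\log N)^4\le w$ for large $w$. Apply Theorem 2 with $s=N^t$. □

Here too both resources have the right order. Rounded answers take $O(n^tp)$ bits, and sampling attains precision $p$ with high probability in time $2^{O(p)}$ with nothing stored.

## 6. EXAMPLE

We illustrate formula (1) with $t=2$ and $N=r=2$. To keep the model small, we use the two clauses
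$$(i_1\vee\rho\vee y)\wedge(i_2\vee y)$$
directly in place of the clauses describing a circuit. The value $y=1$ always satisfies them. The value $y=0$ does so exactly when $i_2\wedge(i_1\vee\rho)$ holds. Hence
$$A(0,0)=A(1,0)=3,\qquad A(0,1)=5,\qquad A(1,1)=6.$$

There are $R=6$ bits and $E=H=8$ factors: four for the first clause, three for the second, and one for the weight $2^\rho$. With nine variables $S_h$ and four leaves, the sequence has 27 members. When $Z_h$ has mean $3/8$, the table introducing $S_h$ has the following entries for each value of $S_{h-1}$.

| | $S_h=S_{h-1}$ | $S_h=-S_{h-1}$ |
|---|---|---|
| $Z_h=1$ | $33/128$ | $11/128$ |
| $Z_h=-1$ | $5/128$ | $15/128$ |

We get $e=2+8+8+6+1=25$, so the probability that $Y_{1,i_1}=Y_{2,i_2}=1$ is
$$\tfrac14\bigl(1+2^{-25}A(i_1,i_2)\bigr).$$

Each table of the sequence can be written down from a single factor or tree edge. The numbers $A(i)$ appear only in the joint distribution of two leaves, which are joined through the whole chain $S_0,\dots,S_H$. As $N=r$ grows, the model has $\Theta(N)$ tables of constant size, while there are $N^2$ such numbers with at least $N$ digit positions each. Under (H1) or (H2), the theorems say that in the worst case essentially all of these digits must be stored.

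## 7. CONCLUSION

Under (H2), the worst case admits no useful compromise between the two mechanisms of [4]. One either spends time exponential in the width, as elimination does, or stores about as many bits as the answers contain. Under the weaker hypothesis (H1), the same storage bound holds for polynomial time on models whose width is a fixed power of their length. The perfect sequence is an optimal store for one-dimensional marginals, and each further dimension costs another factor of $n$.

These are worst-case statements, and they do not limit the savings that reductions give on particular models. They also do not concern constant or inverse polynomial accuracy, for which sampling is efficient. It remains open whether (H1) can be weakened to the assumption that #P has no polynomial-size circuits, which would be both necessary and sufficient.
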